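# Exact Approximation Exponents of Fully-Connected Networks on Noncompact Symmetric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonoda, Ishikawa and Ikeda (2022) introduced a fully-connected network on a noncompact symmetric space and proved that its finite models are universal, without a rate. Their neurons carry an auxiliary weight $e^{\varrho\langle x,u\rangle}$. We replace it by $e^{\theta\varrho\langle x,u\rangle}$ with $0\le\theta\le1$, and ask how well $n$ neurons approximate a continuous network with square-integrable parameter distribution, uniformly on a ball of volume polynomial in $n$. For $\theta\ge1/2$, the optimal error is $n^{-(1-\theta/2)+o(1)}$ on every symmetric space, once the volume exceeds $n^{1+\varepsilon}$. Thus the Monte Carlo exponent $1/2$ cannot be improved for the original network, even with an analytic activation function. For $\theta<1/2$ the geometry matters. The same formula persists on hyperbolic spaces, whereas on $m\times m$ symmetric positive definite (SPD) matrices the exact exponent is $(m+(m-3)\theta)/(2m-2)$.

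## 1 Introduction

A universality theorem leaves open how many neurons are needed. We study this question for the network of Sonoda et al. (2022) on a noncompact symmetric space $X=G/K$, whose neurons are
$$x\mapsto\sigma(a\langle x,u\rangle-b)\,e^{\varrho\langle x,u\rangle}.$$
Here $\langle x,u\rangle$ is the vector-valued composite distance associated with a boundary point $u$. Their Theorem 4.4 obtains finite networks by discretizing an integral representation. We determine how efficient any such discretization can be.

**Neural Network on Symmetric Space.** The factor $e^{\varrho\langle x,u\rangle}$ was introduced to match the Helgason-Fourier transform. The horospherical models of Wang (2021) and Fan et al. (2023), and the Busemann layers of Nguyen et al. (2026), have no such factor. The two conventions are the endpoints $\theta=1$ and $\theta=0$ of the family studied here.

**Rates for Finite Models.** Random sampling of neurons gives the rate $n^{-1/2}$ (Barron, 1993). For step activation on $\mathbb R^d$, the exponent improves to $\frac12+\frac1{2d}$, and smoother dictionaries do better (Makovoz, 1996; Siegel and Xu, 2024). On a fixed ball, a smooth activation with bounded scale gives an error that decays faster than any power of $n$. On a symmetric space, however, the constants in such estimates grow exponentially with the radius. They lose their force at radius of order $\log n$, which is the regime treated below.

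### Contributions of This Study

We prove that the worst-case uniform error is $n^{-\alpha+o(1)}$, with the following exponents $\alpha$.

| Space | $0\le\theta\le1/2$ | $1/2\le\theta\le1$ |
|---|---|---|
| every $X$ | at most $1-\theta/2$ | $1-\theta/2$ |
| hyperbolic spaces and their products | $1-\theta/2$ | $1-\theta/2$ |
| SPD manifold $\mathbb P_m$ | $\dfrac{m+(m-3)\theta}{2(m-1)}$ | $1-\theta/2$ |

The original weight has exponent $1/2$ on every space. Its square root has exponent $3/4$ on every space, whatever the dimension and rank. Without a weight, $\mathbb P_m$ has exponent $\frac12+\frac1{2(m-1)}$. The effective dimension there is $m-1$, although both $\mathbb P_m$ and its boundary have dimension of order $m^2$. We are not aware of earlier matching bounds for these networks on growing balls.

**Remarks on the Scope.** Different values of $\theta$ define different classes of target functions, so the table does not rank architectures on a common target. The lower bounds allow all parameters to be as large as $n^{\log n}$. They also apply to every other family of approximants, of any depth, that has an $n^{-4}$-net of cardinality $\exp(n^{1+o(1)})$.

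### Notations

$\mathcal S(\mathbb R)$ is the Schwartz class, and $\cdot^\sharp$ is the Fourier transform on $\mathbb R$. Constants may depend on the space, the activation and the fixed exponents, but never on $n$ or the target function. We write $P\lessapprox Q$ if $P\le C_\varepsilon n^\varepsilon Q$ for every $\varepsilon>0$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

## 2 Discretization of Integral Representation

### 2.1 Factorization Norm

For a finite matrix $\Phi$, put
$$\|\Phi\|_{\rm S}:=\inf\Big\{\max_x|v_x|\,\max_z|w_z|\ :\ \Phi(x,z)=(v_x,w_z)\Big\},$$
where the vectors lie in a Hilbert space. For a kernel, take the supremum over finite submatrices. This is the Schur multiplier norm, also called $\gamma_2$. It is submultiplicative under entrywise products. It does not increase when rows or columns are repeated, or multiplied by scalars of modulus at most one.

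If $\mathcal H$ is a Hilbert space of functions of $x$ whose point evaluations have norm at most $C$, then
$$\|\Phi\|_{\rm S}\le C\sup_z\|\Phi(\cdot,z)\|_{\mathcal H}.\tag{1}$$
The same holds with rows and columns exchanged. In particular, $\|\Phi\|_{\rm S}$ is at most the largest Euclidean norm of a row.

We use the following consequence of the theorem of Banaszczyk (1998); see Matoušek et al. (2020). For every real matrix $\Phi$ with $q$ rows, there are signs $\epsilon_z=\pm1$ with
$$\max_x\Big|\sum_z\epsilon_z\Phi(x,z)\Big|\le C\|\Phi\|_{\rm S}\sqrt{\log(2q)}.\tag{2}$$

### 2.2 How to Select $n$ Neurons

The selection has three steps. We write the network as an expectation of bounded features, split the features into a part of small factorization norm and a part of small variance, and then halve a large sample repeatedly using (2). The last step is the following lemma.

**Lemma 2.1.** *Let $\mu$ be a probability measure, and let $x$ range over a set of $q\ge2$ points. Let $\Phi=\Phi'+\Phi''$ be a sum of real measurable kernels with*
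$$\|\Phi'\|_{\rm S}\le\Gamma,\qquad|\Phi''|\le\Gamma,\qquad\max_x\int\Phi''(x,z)^2\,d\mu(z)\le\Gamma^2/n.$$
*Then there are at most $n$ points $z_i$ such that, for every $x$,*
$$\Big|\int\Phi(x,z)\,d\mu(z)-\frac1n\sum_i\Phi(x,z_i)\Big|\le\frac{C\,\Gamma\log q}{n}.$$

See Appendix A.1 for the proof.

## 3 Harmonic Analysis on Noncompact Symmetric Space

### 3.1 Composite Distance and Spherical Function

Let $X=G/K$ be a nontrivial symmetric space of noncompact type, possibly multiplied by a Euclidean factor. The latter is needed for $\mathbb P_m=GL(m,\mathbb R)/O(m)$. As in Sonoda et al. (2022, §3.1), write $g\in Ke^{H(g)}N$ with $H(g)\in\mathfrak a\cong\mathbb R^r$, and put
$$\langle gK,kM\rangle:=-H(g^{-1}k).$$
The boundary $\partial X=K/M$ carries the uniform probability measure $du$. The functional $\varrho$ is half the sum of the positive roots, counted with multiplicity. The norm on $\mathfrak a$ is the Riemannian one, and $B_R$ is the closed ball of radius $R$ about the origin $o$.

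For $x=ke^ho$ with $h\in\overline{\mathfrak a^+}$, put
$$V(x):=e^{2\varrho(h)},\qquad Y(x,u):=e^{\varrho\langle x,u\rangle}.$$
We use the following standard facts (Helgason, 1984; Gangolli and Varadarajan, 1988):
$$Y\le V^{1/2},\qquad\int Y^2du=1,\qquad\int Y\,du\le C(1+|h|)^CV^{-1/2},\tag{3}$$
$$\operatorname{vol}\{x\in B_R:V(x)\le v\}\le C(1+R)^r\,v.\tag{4}$$
The last inequality in (3) is Harish-Chandra's estimate. Inequality (4) holds because the volume density in polar coordinates is at most $CV$.

The function $\log V$ is Lipschitz, and $x\mapsto\langle x,u\rangle$ is $1$-Lipschitz. By homogeneity, the covariant derivatives of $\langle\cdot,u\rangle$ of each positive order are bounded uniformly in $x$ and $u$.

### 3.2 Cosine Transform on Grassmannian

Represent $p$-dimensional subspaces of $\mathbb R^m$ by unit decomposable $p$-vectors $E,F$. The *cosine transform* has kernel $|E\cdot F|^z$ with respect to the uniform probability measure, where $\operatorname{Re}z>0$. Passing to orthogonal complements preserves the kernel, so let $p\le m/2$.

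Under $O(m)$, the $L^2$ space of the Grassmannian is the sum of irreducible subspaces $\mathcal H_\nu$ of highest weight $2\nu$, for integers $\nu_1\ge\dots\ge\nu_p\ge0$ (James and Constantine, 1974). By Ólafsson and Pasquale (2012), the transform acts on $\mathcal H_\nu$ by the scalar
$$\eta_\nu(z)=(-1)^{|\nu|}\eta_0(z)\prod_{j=1}^p\ \prod_{l=0}^{\nu_j-1}\frac{2l+1-j-z}{2l+1-j+m+z},\tag{5}$$
where
$$\eta_0(z)=\int|E\cdot F|^zdE=\prod_{j=1}^p\frac{\Gamma(\frac{j+z}2)\,\Gamma(\frac{m-p+j}2)}{\Gamma(\frac j2)\,\Gamma(\frac{m-p+j+z}2)}.$$

## 4 Approximation Exponent on Symmetric Space

### 4.1 Network Definition

We assume that $\sigma$ is real, that $\sigma'\in\mathcal S(\mathbb R)$, and that $(\sigma')^\sharp$ is not compactly supported. The logistic function, $\tanh$, the Gaussian and all nonzero smooth functions of compact support qualify.

**Definition 4.1.** Fix $\theta\in[0,1]$. The class $\mathcal B_\theta$ consists of the continuous networks
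$$S_\theta[\gamma](x):=\int_{\partial X}\int\sigma(a\langle x,u\rangle-b)\,e^{\theta\varrho\langle x,u\rangle}\,\gamma_u(da\,db)\,du.$$
Here $(\gamma_u)$ is a measurable family of signed measures on $\{a\in\mathfrak a^*:|a|\le1\}\times\mathbb R$, whose total variations satisfy $\int\|\gamma_u\|^2du\le1$. The class $\mathcal N_n$ consists of the finite networks
$$f_n(x)=\sum_{i=1}^nc_i\,\sigma(a_i\langle x,u_i\rangle-b_i)\,e^{\theta\varrho\langle x,u_i\rangle},\qquad|a_i|,|b_i|,|c_i|\le n^{\log n}.$$

For $\theta=1$ these are the networks of Sonoda et al. (2022). By (3), every element of $\mathcal B_\theta$ is bounded by $\|\sigma\|_\infty$ on all of $X$.

**Definition 4.2.** Fix $\kappa>0$ and put $R:=\kappa\log n/(2|\varrho|)$, so that $\operatorname{vol}B_R=n^{\kappa+o(1)}$. The approximation error is
$$E_n:=\sup_{f\in\mathcal B_\theta}\ \inf_{f_n\in\mathcal N_n}\|f-f_n\|_{C(B_R)}.$$

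### 4.2 Universal Exponent

**Theorem 4.3.** *The following hold on every $X$.*

1. *If $\kappa<1$, then $E_n$ is negligible.*
2. *If $\kappa>1$, then $E_n\ge n^{-(1-\theta/2)-o(1)}$.*
3. *If $\kappa>1$ and $\theta\ge1/2$, then $E_n=n^{-(1-\theta/2)+o(1)}$.*

The upper bounds are proved in Appendix A.3 and the lower bound in Appendix A.4. For the original network, smoothness of the activation therefore gives no polynomial gain over sampling until the width reaches the volume of the domain.

### 4.3 Criterion for Small Weights

**Definition 4.4.** Let $\beta\ge0$. The space $X$ has *property* $(\mathrm S_\beta)$ if, for all $R\ge1$ and $\lambda\in\mathfrak a^*$, the following bound holds on $B_R\times\partial X$:
$$\big\|(V^{1/2}Y)^{-\beta}e^{i\lambda\langle x,u\rangle}\big\|_{\rm S}\le C\,R^C(1+|\lambda|)^C.$$

**Theorem 4.5.** *If $X$ has property $(\mathrm S_\beta)$ and $\theta<1/2$, then for every $\kappa$,*
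$$E_n\lessapprox n^{-\alpha},\qquad\alpha=\frac{1+\theta}2+\frac{1-2\theta}{2(2\beta+1)}.$$

This is also proved in Appendix A.3.

## 5 Examples: HNNs and SPDNets

### 5.1 Hyperbolic Space

**Theorem 5.1.** *Every product of rank-one spaces, with or without a Euclidean factor, has property $(\mathrm S_0)$. Consequently, for $\kappa>1$ and all $\theta\in[0,1]$,*
$$E_n=n^{-(1-\theta/2)+o(1)}.$$

The proof is in Appendix A.5. In particular, unweighted horospherical hyperbolic neural networks (HNNs) have exponent $1$ in every dimension.

### 5.2 SPD Manifold

**Theorem 5.2.** *Let $X=\mathbb P_m$, $m\ge2$, with the metric $\operatorname{tr}((x^{-1}dx)^2)$. Then $X$ has property $(\mathrm S_\beta)$ for every $\beta>m/2-1$. For $\kappa>\sqrt{(m+1)/3}$ and all $\theta\in[0,1]$,*
$$E_n=n^{-\alpha+o(1)},\qquad\alpha=\min\Big\{1-\frac\theta2,\ \frac{m+(m-3)\theta}{2(m-1)}\Big\}.$$

The proof is in Appendix A.6. For $m\ge4$, the exponent has its unique maximum $3/4$ at $\theta=1/2$.

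## 6 Discussion

Two obstructions determine the exponents. On every space, $Y(x,\cdot)$ peaks on a set of measure about $1/V(x)$, and about $V(x)$ such peaks can be controlled independently. This gives $1-\theta/2$. On $\mathbb P_m$, a neuron evaluated at nearly rank-one matrices also detects a thin band around a great sphere in $\mathbb S^{m-1}$. This gives the second exponent. The upper bounds show that the minors of intermediate order create no stronger obstruction.

**Comparison to Discrepancy Methods.** Halving by Banaszczyk's theorem is the method of Phillips and Tai (2020) and Karnin and Liberty (2019) for Euclidean kernel sums. Charikar et al. (2024) combine it with a decomposition by distance. The new ingredients here are the decomposition by the size of the Poisson kernel and the use of (5) to bound factorization norms. Property $(\mathrm S_0)$ is close in spirit to the weak amenability of rank-one groups (Cowling and Haagerup, 1989).

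**Comparison to Euclidean Lower Bounds.** Counting by metric entropy follows Makovoz (1996) and Siegel and Xu (2024). Our use of Funk-Hecke eigenvalues for bands is related to the lower bound for zonotopes of Bourgain et al. (1989).

**Remaining Cases.** We have not determined the exponent for $\theta<1/2$ on other irreducible spaces of higher rank. The upper bounds use smoothness of $\sigma$ and square-integrability in $u$. The lower bounds use the bound on the parameters.

## A Proofs

Throughout, $n$ is large, $\varepsilon>0$ is small and fixed, and $t$ stands for $\langle x,u\rangle$ or for a variable in $\mathfrak a$.

### A.1 Lemma 2.1 (Selection of Neurons)

Normalize $\Gamma=1$. By the law of large numbers, for some $J$ there is a sample $I_J$ of size $2^Jn$ on which the averages of $\Phi(x,\cdot)$ and $\Phi''(x,\cdot)^2$ are within $1/n$ of their integrals, for all $x$.

Given $I_j$ with $|I_j|\le2^jn$, put
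$$s_j:=2^{-j}\max_x\sum_{z\in I_j}\Phi''(x,z)^2,$$
so that $s_J\le2$. Stack the rows of $\Phi$ and of the entrywise square of $\Phi''$, restricted to $I_j$. The resulting matrix has factorization norm at most $1+2\sqrt{2^js_j}$.

Apply (2), and let $I_{j-1}$ be the smaller sign class. In every row,
$$\Big|2\sum_{I_{j-1}}-\sum_{I_j}\Big|\le L\big(1+\sqrt{2^js_j}\big),\qquad L:=C\sqrt{\log q}\ge1.$$
The squared rows give $\sqrt{s_{j-1}}\le\sqrt{s_j}+L2^{-j/2}$, so $\sqrt{s_j}\le5L$ for all $j$. Hence $(2^jn)^{-1}\sum_{I_j}\Phi$ changes by at most $6L^22^{-j/2}/n$ at step $j$. Summing over $j$ shows that $I_0$ has the required property. ∎

### A.2 Synthesis of Smooth Profiles

Call a family of functions on $\mathfrak a$ *tame* if its derivatives of each order, including order zero, are bounded on $\{|t|\le2R\}$ uniformly over the family and over $n$. Multiply a tame $F$ by a cutoff at scale $R$, and expand it on a cube of side $4R$. This gives
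$$F(t)=\sum_{\lambda\in\frac{\pi}{2R}\mathbb Z^r}c_\lambda e^{i\lambda t}\quad(|t|\le R),\qquad|c_\lambda|\le C_j(1+|\lambda|)^{-j}\ \text{ for all }j.\tag{6}$$
The next lemma follows an idea of Mhaskar and Micchelli (1995).

**Lemma A.1.**

1. *Fix $\omega\ne0$ with $(\sigma')^\sharp(\omega)\ne0$. Up to a negligible error on $|s|\le n^\varepsilon$, the function $e^{i\omega s}$ is a sum of $O(n^{2\varepsilon})$ terms $c_j\sigma(s-b_j)$, with $|b_j|=O(n^\varepsilon)$ and $\sum|c_j|=O(n^\varepsilon)$.*
2. *Up to a negligible error on $|t|\le R$, a real tame function is a sum of $O(n^\varepsilon)$ terms $c\,\sigma(at-b)$ with real parameters bounded by $n$.*

*Proof.* The function $\tau(s):=\sigma(s+\pi/\omega)-\sigma(s)$ belongs to $\mathcal S(\mathbb R)$, and $\tau^\sharp(\omega)\ne0$. With $\delta=n^{-\varepsilon}$, Poisson summation gives
$$\delta\sum_{j\in\mathbb Z}e^{i\omega j\delta}\tau(s-j\delta)=\sum_{l\in\mathbb Z}\tau^\sharp(\omega+2\pi l/\delta)\,e^{i(\omega+2\pi l/\delta)s}.$$
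The terms with $l\ne0$, and those with $|j\delta|>2n^\varepsilon$, have negligible sums. This proves part 1.

For part 2, keep the terms with $|\lambda|\le n^\varepsilon$ in (6). Apply part 1 to $s=\lambda t/\omega$, with $2\varepsilon$ in place of $\varepsilon$. Then take real parts and rename $\varepsilon$. ∎

Since $Y\le n^{\kappa/2}$ on $B_R$, these errors remain negligible after multiplication by $Y^\theta$.

### A.3 Theorems 4.3 and 4.5 (Upper Bounds)

Put $\alpha:=1-\theta/2$ if $\theta\ge1/2$, and take $\alpha$ from Theorem 4.5 otherwise. In both cases $1/2\le\alpha\le1-\theta/2$. We first show that $E_n\lessapprox n^{-\alpha}$ for every $\kappa$.

**Step 1 (Bounded features).** Let $f=S_\theta[\gamma]\in\mathcal B_\theta$. Put $\Psi(u):=\max\{1,\|\gamma_u\|\}$, so that $1\le\int\Psi^2du\le2$. Draw $u$ with density proportional to $\Psi^2$. Then draw $(a,b)$ from $|\gamma_u|/\|\gamma_u\|$, taking $(0,0)$ if $\gamma_u=0$. If $\mu$ is the law of $z=(a,u,b)$, then
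$$f=\int c(z)\,\sigma(at-b)\,Y^\theta\,d\mu(z),\qquad|c(z)|\le2/\Psi(u).\tag{7}$$

Fix a smooth $\chi:(0,\infty)\to[0,1]$ that equals $1$ on $(0,1]$ and $0$ on $[2,\infty)$. Put
$$F_z(t):=c(z)\,\sigma(at-b)\,\chi\Big(\frac{e^{\varrho t}}{\sqrt n\,\Psi(u)}\Big),\qquad\Phi(x,z):=F_z(\langle x,u\rangle)\,Y(x,u)^\theta.$$
The family $(F_z)$ is tame, and
$$|\Phi|+|\nabla_x\Phi|\le Cn^{\theta/2}\le Cn^{1-\alpha}.$$
By (3), the cutoff changes $f$ by at most
$$C\int_{Y\ge\sqrt n\Psi}\Psi\,Y^\theta du\le Cn^{\theta/2-1}\int\Psi^{\theta-1}Y^2du\le Cn^{-\alpha}.$$

**Step 2 (Splitting).** Divide $B_R$ into the $O(\log n)$ shells
$$\Omega_v:=\{x\in B_R:v\le V(x)<2v\},\qquad v=1,2,4,\dots$$
Let $\widetilde\Omega_v$ be the open $1$-neighborhood of $\Omega_v$, and put $v_*:=\min\{v,n\}$.

If $\theta<1/2$, define
$$y_v:=v^{-1/2}v_*^{1/(2\beta+1)},\qquad\Phi_v^{\rm lo}:=\chi(Y/y_v)\,\Phi.$$
If $\theta\ge1/2$, put $y_v:=0$ and $\Phi^{\rm lo}_v:=0$. In either case, put $\Phi_v^{\rm hi}:=\Phi-\Phi_v^{\rm lo}$.

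We claim that
$$\int_{Y\ge y_v}Y^{2\theta}du\lessapprox v_*^{1-2\alpha}\qquad(x\in\widetilde\Omega_v).\tag{8}$$
Note that $V\asymp v$ on $\widetilde\Omega_v$. For $\theta\ge1/2$, Hölder's inequality and (3) bound the integral by $(\int Y\,du)^{2-2\theta}\lessapprox v^{\theta-1}$, which suffices. For $\theta<1/2$, it is at most
$$y_v^{2\theta-1}\int Y\,du\lessapprox v^{-\theta}v_*^{(2\theta-1)/(2\beta+1)}\le v_*^{1-2\alpha}.$$

**Step 3 (The low part).** Suppose $\theta<1/2$. Then
$$\Phi_v^{\rm lo}=y_v^{\theta+\beta}\,V^{\beta/2}\,(V^{1/2}Y)^{-\beta}\,\widetilde F_z(t),$$
where
$$\widetilde F_z(t):=F_z(t)\,(e^{\varrho t}/y_v)^{\theta+\beta}\chi(e^{\varrho t}/y_v)$$
is again tame. Expand $\widetilde F_z$ by (6). The coefficients depend only on the column $z$. Property $(\mathrm S_\beta)$ therefore gives, on $\Omega_v$,
$$\|\Phi_v^{\rm lo}\|_{\rm S}\lessapprox y_v^{\theta+\beta}v^{\beta/2}=v^{-\theta/2}v_*^{(\theta+\beta)/(2\beta+1)}\le v_*^{1-\alpha}\le n^{1-\alpha}.$$

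**Step 4 (The high part).** First let $v\le n$, and fix an integer $j>\frac12\dim X$. Evaluations at points of $\Omega_v$ are uniformly bounded on $H^j(\widetilde\Omega_v)$, by the Sobolev inequality on unit balls. The derivatives of $\Phi_v^{\rm hi}(\cdot,z)$ up to order $j$ are bounded by $CY^\theta\mathbf 1_{Y\ge y_v}$. Thus (1) gives, on $\Omega_v$,
$$\|\Phi_v^{\rm hi}\|_{\rm S}^2\le C\sup_u\int_{\widetilde\Omega_v}Y^{2\theta}\mathbf 1_{Y\ge y_v}\,dx.$$
Since $\widetilde\Omega_v$ is $K$-invariant, the integral does not depend on $u$. Averaging over $u$ and using (4) and (8), we obtain
$$\|\Phi_v^{\rm hi}\|_{\rm S}^2\lessapprox v\cdot v^{1-2\alpha}\le n^{2-2\alpha}.$$

Now let $v>n$. The bound on $c(z)$ in (7) cancels the density $\Psi^2$ of $\mu$. Hence (8) gives
$$\int\Phi_v^{\rm hi}(x,z)^2\,d\mu(z)\lessapprox n^{1-2\alpha}\qquad(x\in\Omega_v).$$

**Step 5 (Selection).** Let $\Phi''$ equal $\Phi_v^{\rm hi}$ on the shells with $v>n$, and zero on the others. Put $\Phi':=\Phi-\Phi''$. By Steps 1, 3 and 4, and the triangle inequality over the shells, the hypotheses of Lemma 2.1 hold with $\Gamma\lessapprox n^{1-\alpha}$.

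Apply the lemma to an $n^{-2}$-net of $B_R$ with $n^{O(1)}$ points. The gradient bound in Step 1 extends the estimate to the whole ball:
$$\Big\|f-\frac1n\sum_i\Phi(\cdot,z_i)\Big\|_{C(B_R)}\lessapprox n^{-\alpha}.$$
By Lemma A.1, each $\Phi(\cdot,z_i)$ can be replaced by $O(n^\varepsilon)$ neurons with negligible error.

To obtain at most $n$ neurons in total, run the construction with $\lfloor n^{1-2\varepsilon}\rfloor$ in place of $n$ and $2\kappa$ in place of $\kappa$. Since $\varepsilon$ is arbitrary, $E_n\lessapprox n^{-\alpha}$.

**Step 6 (The case $\kappa<1$).** Here $\theta\in[0,1]$ and $X$ are arbitrary. For small $\varepsilon$, the ball $B_R$ has an $n^{-\varepsilon}$-net with at most $n^{1-2\varepsilon}$ points.

Fix $j$. By Carathéodory's theorem, a convex combination of $O(n^{1-2\varepsilon})$ integrands in (7) has the same derivatives as $f$, up to order $j$, at every net point. Taylor's theorem bounds the uniform error by $C_jn^{\kappa/2-\varepsilon j}$. Lemma A.1 converts this combination into an element of $\mathcal N_n$ with negligible further error. As $j$ is arbitrary, $E_n$ is negligible. ∎

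### A.4 Theorem 4.3 (Lower Bound)

**Step 1 (Windows).** Put
$$w(s):=\exp\Big(-\frac{4s^2}{\varepsilon^2\log n}\Big).$$
Then $w(s)\ge1/2$ for $|s|\le(\log n)^{1/3}$, and $w(s)\le n^{-4}$ for $|s|\ge\varepsilon\log n$. For a fixed $\ell\in\mathfrak a^*$ and any $s_0\in\mathbb R$, define
$$T\psi(x):=\int\psi(u)\,w(\ell\langle x,u\rangle-s_0)\,Y^\theta\,du.$$

**Lemma A.2.** *Let $P$ be a probability measure on $B_R$. Suppose that $\{T\psi:\|\psi\|_2\le1\}$ contains a ball of radius $\zeta\ge n^{-2}$ in a subspace of $L^2(P)$ of dimension $D\ge n^{1+\varepsilon}$. Then $E_n\ge n^{-\varepsilon}\zeta/4$.*

*Proof.* We have $w(s)=\mathbb Ee^{i\xi s}$ for a centered Gaussian $\xi$ of variance $8/(\varepsilon^2\log n)$. The event $|\xi|>8/\varepsilon$ has probability at most $2n^{-4}$.

Choose $\omega>8|\ell|/\varepsilon$ with $(\sigma')^\sharp(\omega)\ne0$. For $|\xi|\le8/\varepsilon$, the scale $a=\xi\ell/\omega$ satisfies $|a|\le1$. Apply Lemma A.1(1), with $\varepsilon/2$, to $e^{i\omega at}$, and take real parts. Since $\int|\psi|Y^\theta du\le1$, each $T\psi$ lies within $O(n^{-4})$ of $n^\varepsilon\mathcal B_\theta$ in $C(B_R)$.

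An element of $\mathcal N_n$ has $O(n)$ parameters of size at most $n^{\log n}$. It depends on them with Lipschitz constant $\exp(O(\log^2n))$. For the parameters $u_i$, this follows from
$$|\langle x,ku\rangle-\langle x,u\rangle|\le d(k^{-1}x,x)\le e^{CR}d_K(k,e).$$
So $\mathcal N_n$ has an $n^{-4}$-net of cardinality $\exp(O(n\log^2n))<2^D$.

The given ball is therefore covered by fewer than $2^D$ balls of radius $n^\varepsilon E_n+O(n^{-3})$. Comparison of $D$-dimensional volumes forces this radius to be at least $\zeta/2$. ∎

**Step 2 (A single peak).** Let $1+6\varepsilon\le\kappa$ and put $v:=n^{1+6\varepsilon}$. Take $x_0=e^ho\in B_R$ with $h$ in the direction of $\varrho$ and $V(x_0)=v$. Use $\ell=\varrho$ and $s_0=\frac12\log v$. For $x\in Kx_0$, write
$$g_x(u):=w(\log Y-s_0)\,Y^\theta,$$
so that $T\psi(x)=(\psi,g_x)$.

Put $y:=(2\int Y\,du)^{-1}$. Then $\int_{Y<y}Y^2du\le1/2$, so $\int_{Y\ge y}Y^2du\ge1/2$. On $\{Y\ge y\}$, (3) gives $|\log Y-s_0|=O(\log\log n)$ and $Y^{2\theta}\ge v^{\theta-1}Y^2$. Hence
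$$\|g_x\|_2^2\ge v^{\theta-1}/8.$$
Splitting the integral at $Y=n^{-\varepsilon}v^{1/2}$, we also get
$$\|g_x\|_1\le n^{-4}+(n^{-\varepsilon}v^{1/2})^{\theta-2}\le2n^{2\varepsilon}v^{\theta/2-1}.$$

**Step 3 (Many peaks).** Put $D:=\lceil n^{1+\varepsilon}\rceil$, and draw $2D$ independent uniform points $x_i$ from $Kx_0$. By transitivity of $K$ on $\partial X$,
$$\mathbb E(g_{x_i},g_{x_j})=\|g_{x_0}\|_1^2\qquad(i\ne j).$$
The Gram matrix has nonnegative entries, and each of its off-diagonal row sums has expectation
$$O(n^{1+5\varepsilon}v^{\theta-2})=o(v^{\theta-1}).$$
In some realization, at least $D$ of these sums are at most $v^{\theta-1}/16$. Keep $D$ such points. By diagonal dominance, their Gram matrix has least eigenvalue at least $v^{\theta-1}/16$.

Let $P$ be uniform on these points. Lemma A.2 applies with
$$\zeta=\frac{v^{(\theta-1)/2}}{4\sqrt D}\ge n^{-(1-\theta/2)-4\varepsilon}.$$
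Letting $\varepsilon\to0$ proves part 2. Together with Appendix A.3, it proves part 3. ∎

### A.5 Theorem 5.1 (Hyperbolic Space)

By Theorems 4.3 and 4.5, it suffices to prove $(\mathrm S_0)$. On a product, $e^{i\lambda\langle x,u\rangle}$ is an entrywise product over the factors. A Euclidean factor contributes only a unimodular function of $x$. So we may assume that $X$ has rank one, with simple root $\alpha_0$.

**Step 1 (Horospherical coordinates).** Write $x=\bar n e^ho$ with $\bar n$ in the opposite nilpotent group $\overline N$, and put $y:=e^{-\alpha_0(h)}$. Let $u$ be the boundary point represented by $\bar n'\in\overline N$. Then
$$\langle x,u\rangle=H(\bar n')-H(e^{-h}\bar n^{-1}\bar n').$$
The explicit formula for $H$ (Helgason, 1978, Ch. IX, Theorem 3.8) gives
$$e^{\alpha_0\langle x,u\rangle}=\frac{y\,Q(\bar n',1)}{Q(\bar n^{-1}\bar n',y)},\qquad Q(e^{Z_1+Z_2},y):=\big((y^2+|Z_1|^2)^2+|Z_2|^2\big)^{1/2}.\tag{9}$$
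Here $Z_j\in\mathfrak g_{-j\alpha_0}$, and the Euclidean norms are suitably scaled.

On the group $\overline N\times\mathbb R$, the function $Q$ is smooth and positive away from the identity. It is homogeneous of degree two under the automorphisms $(Z_1,Z_2,y)\mapsto(sZ_1,s^2Z_2,sy)$, $s>0$.

Finitely many $K$-translates of a bounded coordinate patch cover $\partial X$. We may therefore restrict $\bar n'$ to a fixed bounded set. For $x\in B_R$ we have $|\log y|\le CR$. By (9), the denominator $Q(\bar n^{-1}\bar n',y)$ then lies in $[e^{-CR},e^{CR}]$.

**Step 2 (Dyadic pieces).** Let $\lambda=\xi\alpha_0$. Up to unimodular row and column factors, the kernel is $Q(g^{-1}g')^{-i\xi}$, where $g=(\bar n,-y)$ and $g'=(\bar n',0)$.

A smooth dyadic partition in $Q$ divides this kernel into $O(R)$ pieces. After a dilation, each is a unimodular multiple of $\phi_\xi(g^{-1}g')$, where
$$\phi_\xi:=\chi_0(Q)\,Q^{-i\xi}$$
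for one fixed $\chi_0\in C_c^\infty(0,\infty)$.

Apply (1) in the variable $g'$, using a left-invariant Sobolev norm of sufficiently high order $j$. Each piece has factorization norm at most $C\|\phi_\xi\|_{H^j}\le C(1+|\xi|)^j$. Summing the pieces proves $(\mathrm S_0)$. ∎

### A.6 Theorem 5.2 (SPD Manifold)

Let $x=gK$, and let $s_1\ge\dots\ge s_m$ be the singular values of $g^{-1}$. Represent $u$ by an orthonormal basis $u_1,\dots,u_m$. Let $\varpi_p\in\mathfrak a^*$ be the sum of the first $p$ diagonal entries. The Iwasawa decomposition gives
$$\Delta_p:=|g^{-1}(u_1\wedge\dots\wedge u_p)|=e^{-\varpi_p\langle x,u\rangle}.$$
Since $\varrho=\sum_{p<m}\varpi_p-\frac{m-1}2\varpi_m$, we have
$$V^{1/2}Y=\prod_{p=1}^{m-1}\frac{s_1\cdots s_p}{\Delta_p},\tag{10}$$
and every factor is at least one.

**Step 1 (The cosine kernel).** Fix $\beta>m/2-1$, and let $z=\beta+i\xi$. We claim that
$$\big\||E\cdot F|^z\big\|_{\rm S}\le C(1+|\xi|)^C.\tag{11}$$
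We may assume $p\le m/2$. With $l':=2l+1-j$, the squared modulus of a factor in (5) equals
$$1-\frac{(m+2\beta)(2l'+m)}{(l'+m+\beta)^2+\xi^2}.$$
This is at most one, because $2l'+m>0$. For $l\ge1+|\xi|$, it equals
$$1-\frac{m+2\beta}l+O\Big(\frac{1+|\xi|}{l^2}\Big).$$
The error terms have bounded sum over that range, and $|\eta_0(z)|\le1$. Therefore
$$|\eta_\nu(z)|\le C\prod_{j=1}^p\Big(\frac{1+|\xi|}{1+\nu_j}\Big)^{\beta+m/2}.$$

The orthogonal group has $m-2j$ positive roots whose first nonzero coordinate is the $j$th. Weyl's dimension formula thus gives
$$\dim\mathcal H_\nu\le C\prod_{j=1}^p(1+\nu_j)^{m-2}.$$
Since $\beta+m/2>m-1$, we conclude that
$$\sum_\nu|\eta_\nu(z)|\dim\mathcal H_\nu\le C(1+|\xi|)^C.$$

The reproducing kernel $\Pi_\nu$ of $\mathcal H_\nu$ is positive definite, with constant diagonal $\dim\mathcal H_\nu$. Hence $\|\Pi_\nu\|_{\rm S}\le\dim\mathcal H_\nu$. The series $\sum\eta_\nu\Pi_\nu$ converges uniformly to the continuous kernel $|E\cdot F|^z$, and (11) follows.

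**Step 2 (Upper bound).** Put $F=u_1\wedge\dots\wedge u_p$. By the definition of $\eta_0$,
$$\Big(\frac{\Delta_p}{s_1\cdots s_p}\Big)^z=\frac1{\eta_0(z)}\int\Big(\frac{|g^{-\top}E|}{s_1\cdots s_p}\Big)^z\,\Big|\frac{g^{-\top}E}{|g^{-\top}E|}\cdot F\Big|^z\,dE.$$
For fixed $E$, the integrand is a submatrix of the cosine kernel, multiplied by a row factor of modulus at most one. Stirling's formula gives $|\eta_0(z)|^{-1}\le C(1+|\xi|)^C$. So the left side also satisfies a bound of the form (11).

Write $\lambda=\sum_p\lambda_p\varpi_p$. By (10), up to a unimodular row factor, the kernel of Definition 4.4 is the product of these left sides over $p<m$, with $z=\beta-i\lambda_p$. This proves $(\mathrm S_\beta)$.

Letting $\beta\downarrow m/2-1$ in Theorem 4.5 gives the upper bound for $\theta<1/2$. Theorem 4.3 settles $\theta\ge1/2$, as well as the lower bound for $m=2$. It remains to prove the lower bound for $m\ge3$ and $\theta<1/2$.

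**Step 3 (Bands).** Put
$$L:=n^{1/(m-1)+\varepsilon},\qquad\delta:=n^{-2\varepsilon}/L.$$
For $e\in\mathbb S^{m-1}$, define $x(e)=gK$ by
$$g^{-1}=s_1\big(\delta I+(1-\delta)ee^\top\big),\qquad s_1:=\delta^{-(m-1)/m}.$$
Then $V(x(e))=\delta^{-(m-1)}$ and
$$(\Delta_1/s_1)^2=\delta^2+(1-\delta^2)(e\cdot u_1)^2.$$
Using $\sum_i(m+1-2i)^2=m(m^2-1)/3$, we also find
$$2|\varrho|\,d(o,x(e))=\sqrt{(m+1)/3}\,\log V(x(e)).$$
By the hypothesis on $\kappa$, all the points $x(e)$ lie in $B_R$ when $\varepsilon$ is small.

Define $T$ as in Appendix A.4, with $\ell=\varpi_1$ and $s_0=-\log(s_1\delta)$. Let $\psi$ be an even function of $u_1$ alone. Integrating out $u_2,\dots,u_m$ and using orthogonal invariance, we obtain
$$T\psi(x(e))=\int_{\mathbb S^{m-1}}\phi(e\cdot u_1)\,\psi(u_1)\,du_1$$
for an even function $\phi\ge0$.

By (10), $Y\ge V^{-1/2}s_1/\Delta_1$. Consequently,
$$\phi(s)\ge c\,\delta^{\theta(m-3)/2}\qquad(|s|\le\delta).$$
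Where $|e\cdot u_1|>\delta n^\varepsilon$, the window is at most $n^{-4}$. Since $\int Y^\theta du\le1$, that region contributes at most $n^{-4}$ to the integral of $\phi$.

**Step 4 (Eigenvalues of the band kernel).** By the Funk-Hecke formula, this operator acts on spherical harmonics of degree $l$ by
$$\tau_l=\int\phi(e\cdot u_1)\,P_l(e\cdot u_1)\,du_1.$$
Here $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$, so $|P_l|\le1$ on $[-1,1]$. For even $l$,
$$|P_l(0)|\asymp(1+l)^{-(m-2)/2},\qquad\frac{P_l(s)}{P_l(0)}={}_2F_1\Big(-\frac l2,\frac{l+m-2}2;\frac12;s^2\Big).$$
For $l\le L$ and $|s|\le\delta n^\varepsilon=o(1/L)$, the last series is $1+O(L^2s^2)\ge1/2$. Hence, for all even $l\le L$,
$$|\tau_l|\ge c\,L^{-(m-2)/2}\,\delta^{1+\theta(m-3)/2}-n^{-4}\ge n^{-\frac{m+(m-3)\theta}{2(m-1)}-C\varepsilon}.$$

The harmonics of even degree at most $L$ span a space of dimension at least $cL^{m-1}\ge n^{1+\varepsilon}$. Apply Lemma A.2, with $P$ the law of $x(e)$ for uniform $e$, and let $\varepsilon\to0$. This gives the matching lower bound. ∎
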